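# Randomized Exploration with Square-Root Dimension Regret for Reinforcement Learning with Value Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning when every Bellman backup lies in a known class $\mathcal F$ of eluder dimension $d_E$. For convex $\mathcal F$ and $A$ actions, we give a randomized algorithm whose regret over $K$ episodes of length $H$ is $\tilde O(\sqrt{d_EH^3K\log A}+d_EH^6\log^2A)$. The state space may be infinite, and no covering number appears. For $d$-dimensional linear MDPs the leading term is $\sqrt{d\min\{d,\log A\}H^3K}$, and we prove a matching lower bound. With polynomially many actions this improves the best known rate, $d\sqrt{H^3K}$, by a factor $\sqrt d$ up to logarithms. For nonconvex classes the algorithm needs no anti-concentration assumption and no bonus class. The initial states may be any sequence fixed in advance.

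## 1 Introduction

An agent that explores with function approximation usually pays for the dimension of its model twice. It pays once for the number of directions it must explore. It pays again because its confidence bounds must survive adaptively chosen data and regression targets. This paper shows how to remove the second cost.

Ishfaq et al. (2021) proposed LSVI-PHE, which explores by perturbing regression targets. They state a regret bound of $\tilde O(d^{3/2}H^2\sqrt K)$ for linear MDPs. For a class with covering number $N$, they state $\tilde O((H+\sigma)H\sqrt{d_EK\log N})$, where the noise level $\sigma$ comes from an anti-concentration assumption.

Later algorithms based on optimism and variance weighting reached $d\sqrt{H^3K}$ for linear MDPs. This rate is called minimax optimal, but the matching lower bound of Zhou et al. (2021) uses exponentially many actions. With few actions, linear contextual bandits admit $\sqrt{dK}$ regret (Auer, 2002; Chu et al., 2011). To our knowledge, no such result was available for linear MDPs.

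We obtain it, with the optimal dependence on $H$, for every convex function class. The table omits logarithmic factors. It writes $L=\min\{d,\log|\mathcal A|\}$, and $d_E'$ is a weighted variant of $d_E$.

| | Linear MDP | General class (leading term) |
|---|---|---|
| Ishfaq et al. (2021) | $d^{3/2}H^2\sqrt K$ | $(H+\sigma)H\sqrt{d_EK\log N}$ |
| He et al. (2023) | $d\sqrt{H^3K}+d^7H^8$ | |
| Agarwal et al. (2023) | $d\sqrt{H^3K}+d^6H^6$ | $\sqrt{d_E'H^3K\log N}$ |
| Q. Zhao et al. (2026) | $d\sqrt{H^3K}+d^5H^4$ | |
| **Our upper bound** | $\sqrt{dLH^3K}+dL^2H^6$ | $\sqrt{d_EH^3K\log A}$ if convex; $\sqrt{d_EH^3K\log N}$ otherwise |
| **Our lower bound** | $\sqrt{dLH^3K}$ | |

The algorithm assigns episodes to blocks at random. The policy of a block never depends on that block's own data, so pointwise confidence intervals suffice. The difficulty is to explore under this restriction. We show that $\lceil H\ln A\rceil$ rounds of a multiplicative policy update cover all good policies, whatever the dimension. A randomized acceptance rule keeps the regret of these rounds small.

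Our setting is narrower than that of Ishfaq et al. (2021) and He et al. (2023) in one respect: the initial states may not react to the agent. Some restriction of this kind should be expected. In linear contextual bandits with $d$ actions per round, adaptively chosen contexts already force regret $\Omega(d^{3/4}\sqrt K)$ (T. Jin, 2026).

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $z=(s,a)$. An episodic MDP $(\mathcal S,\mathcal A,H,P,r)$ has unknown kernels $P_h(\cdot\mid z)$ and unknown deterministic rewards $r_h(z)\in[0,1]$. For $V:\mathcal S\to\mathbb R$ put
$$P_hV(z)=\mathbb E_{s'\sim P_h(\cdot\mid z)}V(s'),\qquad \mathcal T_hV=r_h+P_hV,\qquad \mathbb V_hV=P_hV^2-(P_hV)^2 .$$
Let $V_h^\pi$, $V_h^*$ and $Q_h^*$ be the usual value functions. All functions indexed by step $H+1$ are zero.

The agent plays $K\ge2$ episodes, and $T=KH$. The initial states $s_1^1,\dots,s_1^K$ are fixed in advance and revealed one at a time. By conditioning, this includes i.i.d. initial states. If $\pi^k$ is the policy used in episode $k$, then
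$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$
Our policies are randomized and keep one bit of memory within an episode.

**Additional notation.** $\mathrm{GM}_t$ and $\mathrm{HM}_t$ denote geometric and harmonic means over the index $t$. The map $\mathrm{clip}$ projects onto $[0,1]$, and $[x]_+=\max\{x,0\}$. The symbols $\tilde O$ and $\lesssim$ hide factors polylogarithmic in $K$, $H$, $1/\delta$, $\log A$ and the dimension. As usual, all functions and selections are taken to be measurable.

## 3 Algorithm: VI-RID

We call the algorithm Value Iteration with Randomly Interleaved Designs. In this section and in Appendices A and C, **rewards and $\mathcal F$ are divided by $H$**, so values lie in $[0,1]$. There are $A\ge2$ actions; Section 4.1 treats larger action sets. For a confidence level $\delta\in(0,1/2)$, set
$$M=\lceil\log_2K\rceil,\quad J=\lceil H\ln A\rceil,\quad \lambda_m=2(M-m)+8,\quad R=(\lambda_0+1)H+1,\quad \xi=\frac1{KH^2}.$$
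The parameter $\ell\ge1$ is specified in Appendix A.1. It is $\tilde O(\log A)$ for convex $\mathcal F$ and $\tilde O(\log N)$ otherwise.

A *sample* $Z$ at step $h$ is a list of transitions $(z_i,r_i,s_i')$, each stored with a *variance proxy* $v_i>0$.

**Definition 3.1 (Width).** Let $\mathcal G=\{\alpha(f-f'):\alpha\in[0,1],\ f,f'\in\mathcal F\}$, and let
$$I_Z(g)=\sum_{i\in Z}\frac{g(z_i)^2}{v_i+|g(z_i)|},\qquad \omega_{Z,\beta}(z)=\sup\{g(z):g\in\mathcal G,\ I_Z(g)\le\beta\}.$$
The width of $Z$ at parameter $\beta$ is $u_{Z,\beta}=68(\omega_{Z,\beta}+\xi)$.

The functional $I_Z$ is convex and even. The width does not depend on the next states.

**Definition 3.2 (Pooled estimate).** Take samples $Z_1,\dots,Z_n$ and a target $V:\mathcal S\to[0,1]$. Put $y_i=r_i+V(s_i')$ and $\beta=\ell/n$.

*Convex $\mathcal F$.* Fix $f_0\in\mathcal F$. For each $z$ and $t$, write $\omega=\omega_{Z_t,\beta}(z)$. Using only the pairs $(z_i,v_i)$ of $Z_t$, choose weights with
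$$\sup_{g\in\mathcal G}\Big|g(z)-\sum_{i\in Z_t}w_ig(z_i)\Big|\le\omega,\qquad \beta\sum_{i\in Z_t}v_iw_i^2\le\omega^2,\qquad \beta\max_i|w_i|\le\omega. \tag{1}$$
They exist by Lemma C.1. Let $\hat f_t(z)=f_0(z)+\sum_iw_i(y_i-f_0(z_i))$. Then $\hat{\mathcal T}V(z)$ is the average of the $\hat f_t(z)$ with weights proportional to $1/u_{Z_t,\beta}(z)$.

*General $\mathcal F$.* Let $\mathcal C\subseteq\mathcal F$ be a sup-norm $\xi$-cover of size $N$, and let $I=\sum_tI_{Z_t}$. Define
$$x_i^g=\frac{g(z_i)}{4(v_i+|g(z_i)|)},\qquad \Gamma(f,f')=\sum_ix_i^{f'-f}\big(y_i-f(z_i)\big)-\frac{I(f'-f)}{16}.$$
Then $\hat{\mathcal T}V$ minimizes $\max_{f'\in\mathcal C}\Gamma(f,f')$ over $f\in\mathcal C$.

In both cases $\hat PV=\hat{\mathcal T}V-\hat{\mathcal T}0$. The *radius* of either estimate is $\mathrm{HM}_t\,u_{Z_t,\beta}$.

**Labels.** Each episode independently draws:

- a level $m\in[M]$, with probability $p_m=2^m/(2^{M+1}-2)$;
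- a uniform round $t\in[J]$;
- a uniform role among *moment*, *reference*, *reserve* and *evaluation*.

Reserve and evaluation episodes also draw a uniform step in $[H]$. Reserve episodes further draw a uniform *address* $m'\in\{m,\dots,M\}$.

For each $(m,t,h)$ we keep samples $Z^{\rm mom}$, $Z^{\rm ref}$, $Z^{{\rm res},m'}$ and $Z^{\rm ev}$. Moment and evaluation samples are used singly, so $\beta=\ell$. Reference and reserve samples are pooled over the $J$ rounds, so $\beta=\ell/J$. Widths and estimates carry the superscript of their samples.

**Brackets.** Level $m$ maintains a lower estimate $\underline Q^m_h$, its value $\underline V^m_h=\max_a\underline Q_h^m$, an error bound $b_h^m$, and an upper estimate $\overline V_h^m$. From these define
$$W_h^m=\max\{\overline V_h^m-\underline V_h^m,\xi\},\quad \Delta_h^m=\underline V_h^m-\underline Q_h^m,\quad D_h^m=W_h^m+\Delta_h^m,\quad \psi_h^m=\frac{W_h^m}{D_h^m}.$$

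---

**Algorithm 1 (VI-RID).** For $m=0,\dots,M$, initialize $\underline Q^m_h=0$, $b_h^m=1$ and $\overline V_h^m=(\lambda_0+1)(H-h+1)$. Level 0 never changes. In each episode, run steps 1–3 for $m=1,\dots,M$ on the data collected so far, and then run step 4. Bracket functions without a superscript belong to level $m-1$.

**1. Design.** Let $\pi_1$ be uniform. For $t=1,\dots,J$ and $h=H,\dots,1$, compute from the samples of level $m$
$$u_{t,h}=4\Big(u^{\rm ref}_{t,h}+\sum_{m'}u^{{\rm res},m'}_{t,h}\Big),$$
$$X_{t,h}=\psi_h\min\Big\{D_h,\ \min\{u_{t,h},b_h\}+R\big[\hat P^{\rm ev}_{t,h}(U_{t,h+1}/R)+u^{\rm ev}_{t,h}\big]_+\Big\},\tag{2}$$
$$U_{t,h}(s)=\sum_a\pi_{t,h}(a|s)X_{t,h}(s,a),\qquad \pi_{t+1,h}(a|s)=\frac{\pi_{t,h}(a|s)X_{t,h}(s,a)}{U_{t,h}(s)}.\tag{3}$$

**2. Upper update.** Set $c_h^m=\mathrm{HM}_t\,u_{t,h}$ and $b_h^m=\min\{b_h,c_h^m\}$. Then set
$$W_h'=\min\big\{W_h,\ 2\lambda_0e^{(H-h+1)/H}\,\mathrm{GM}_tU_{t,h}\big\},\qquad \overline V_h^m\leftarrow\min\big\{\overline V_h^m,\ \underline V_h+\tfrac78W_h'+\tfrac18W_h\big\}.\tag{4}$$

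**3. Lower update.** For $h=H,\dots,1$ and each $j\in[m]$, use the pooled samples of level $j$ to form
$$F_h^j=\hat{\mathcal T}^{\rm ref}_{j,h}\,\underline V^{j-1}_{h+1}+\hat P^{{\rm res},m}_{j,h}\big(\underline V^m_{h+1}-\underline V^{j-1}_{h+1}\big),$$
and set
$$\underline Q_h^m\leftarrow\min\Big\{\tfrac{H-h+1}H,\ \max\big\{\underline Q_h^m,\ \underline Q_h^{m-1},\ \max_{j\le m}(F_h^j-c_h^j/2)\big\}\Big\}.\tag{5}$$

**4. Play.** Draw the label, with level $m$ and round $t$. At step $h$, propose $a\sim\pi_{t,h}(\cdot|s_h)$ and accept it with probability $\psi_h(s_h,a)$. From the first rejection onward, act greedily for $\underline Q$.

Store accepted transitions in the label's samples. Reserve and evaluation episodes store only their own step. The proxies are computed now and never changed:
$$v^{\rm mom}=1,\quad v^{\rm ref}=\min\{1,2\hat\sigma^2_{t,h}+2D_h\},\quad v^{\rm res}=\min\{1,D_h\},\quad v^{\rm ev}=D_h/R,$$
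where
$$\hat\sigma_{t,h}^2=\mathrm{clip}\Big(\hat P_{t,h}^{\rm mom}(\underline V_{h+1}^2)-\mathrm{clip}\big(\hat P_{t,h}^{\rm mom}\underline V_{h+1}\big)^2+3u_{t,h}^{\rm mom}\Big).$$

---

The function $U_t$ estimates the uncertainty that round $t$ meets along its own trajectories. Update (3) shifts the next round toward actions that lead to more uncertainty. The geometric mean of the $U_t$ then bounds the pooled uncertainty under *every* proposal policy.

### 3.1 VI-RID with Linear Function Class

Suppose $\mathcal F=\{\phi^\top\theta:\|\theta\|\le B\}$. Then $\omega_{Z,\beta}(z)$ is the value of a convex program in $\theta$. The first condition in (1) becomes $2B\|\phi(z)-\sum_iw_i\phi(z_i)\|\le\omega$, so (1) is a second-order cone feasibility problem.

All functions are needed only at visited states. A run therefore reduces to $\mathrm{poly}(A,H,K)$ convex programs of size $\mathrm{poly}(d,K)$, which we treat as solved exactly.

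## 4 Theoretical Analysis

**Definition 4.1 (Eluder dimension; Russo and Van Roy, 2013).** A point $z$ is $\varepsilon$-independent of $z_1,\dots,z_n$ if some $g\in\mathcal F-\mathcal F$ has $\sum_ig(z_i)^2\le\varepsilon^2$ and $g(z)>\varepsilon$. The number $\dim_E(\mathcal F,\varepsilon)$ is the greatest length of a sequence in which, for some $\varepsilon'\ge\varepsilon$, every point is $\varepsilon'$-independent of its predecessors.

### 4.1 Assumptions for General Function Approximation

This section uses the original units.

**Assumption 1.** $\mathcal T_hV\in\mathcal F$ for all $h$ and all $V:\mathcal S\to[0,H]$.

**Assumption 2.** One of the following holds.

- **(a)** $\mathcal F$ is convex and uniformly bounded. An upper bound $\bar d$ on its eluder dimension is known at the inverse-polynomial scale given in Appendix A.1. Only $\log\bar d$ enters the regret.
- **(b)** $\mathcal F$ takes values in $[0,H+1]$ and has a sup-norm $(1/T)$-cover $\mathcal C\subseteq\mathcal F$ of size $N\ge2$.

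Assumptions 1 and 2(b) correspond to the completeness and covering assumptions of Ishfaq et al. (2021). We do not need their anti-concentration or regularization assumptions.

**Large action sets.** Whenever a $(1/T)$-cover of size $N$ exists, we may take $A=\min\{|\mathcal A|,N\}$, even if $\mathcal A$ is infinite. At each state, keep one $(1/T)$-maximizer of each function in the cover. Since $Q_h^*\in\mathcal F$, one of the kept actions is $(3/T)$-optimal. The restricted MDP satisfies the same assumptions, and the restriction adds at most $3$ to the regret.

### 4.2 Regret Bound for General Function Approximation

The analysis rests on two facts.

**Lemma 4.2 (Concentration, informal).** With high probability, every estimate is within its radius of the truth, except on a set of states that no policy is likely to reach.

**Lemma 4.3 (Optimism, informal).** Outside that set, $\overline V_h^m\ge\mathcal T_h\overline V^m_{h+1}+\lambda_mb_h^m$, and $0\le\mathcal T_h\underline V^m_{h+1}-\underline Q_h^m\le b_h^m$.

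The formal versions are Lemmas A.3 and A.2. They imply that an episode of level $m$ has regret $\lesssim W_1^{m-1}$. They also give a contracting recursion for these bracket widths, which yields our main result.

**Theorem 4.4.** Suppose Assumptions 1 and 2 hold. Fix $\varepsilon>0$ and let $d_E=\max\{1,\dim_E(\mathcal F,\varepsilon)\}$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le\tilde O\Big(\sqrt{d_E\,\ell\,H^3K}+d_E\,\ell\,H^6\log A+KH^2\varepsilon\Big),$$
where $\ell=\tilde O(\log A)$ under 2(a) and $\ell=\tilde O(\log N)$ under 2(b).

The algorithm does not use $\varepsilon$. At $\varepsilon=1/T$ the last term equals $H$.

### 4.3 Regret Bound for Linear Function Class

In a linear MDP (C. Jin et al., 2020), $P_h(\cdot|z)=\langle\phi(z),\mu_h(\cdot)\rangle$ and $r_h=\langle\phi,w_h\rangle$ for a known map $\phi$ into $\mathbb R^d$. The normalization is $\|\phi\|\le1$, $\|w_h\|\le\sqrt d$, and $\|\int V\,d\mu_h\|\le\sqrt d$ for all $V:\mathcal S\to[0,1]$. Recall that $L=\min\{d,\log|\mathcal A|\}$, where $|\mathcal A|\ge2$.

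**Theorem 4.5.** In a linear MDP, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le\tilde O\big(\sqrt{dLH^3K}+dL^2H^6\big).$$

**Theorem 4.6.** Let $d\ge4$, $H\ge2$ and $K\ge d^2H$. For every algorithm there are a linear MDP with action set $\mathcal A$ and a fixed sequence of initial states for which $\mathbb E\,\mathrm{Regret}(K)=\Omega(\sqrt{dLH^3K})$.

**Remark 4.7.** These theorems determine the minimax regret, up to logarithmic factors, for every number of actions once $K\ge\max\{d^2H,dL^3H^9\}$. One-hot features give the optimal tabular leading term $\sqrt{|\mathcal S||\mathcal A|H^3K}$, which a bound of order $d\sqrt{H^3K}$ does not recover.

Because the remainder is linear in $d_E$, Theorem 4.4 is also useful in infinite dimensions.

**Corollary 4.8.** Let $\mathcal F$ be the radius-$B$ ball in the RKHS of a kernel bounded by 1. Let $\gamma_n$ be the supremum of $\ln\det(I+\mathbf K)$ over $n$-point Gram matrices $\mathbf K$, and suppose $\gamma_n=O(n^c)$ for some $c<1$. Under Assumption 1 with $A$ actions, with probability at least $1-\delta$,
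$$\mathrm{Regret}(K)\le\tilde O\Big((BH^2+H^6\log^2A)\sqrt{(1+\gamma_K)K}\Big).$$

## 5 Related Works

**RL with function approximation.** The closest results are those in the table and MQL-UCB (H. Zhao et al., 2024). We take variance weighting, overly optimistic values and monotone brackets from Zhou et al. (2021), Agarwal et al. (2023) and He et al. (2023). The split in $F_h^j$ is the reference-advantage decomposition (Zhang et al., 2020).

For nonconvex classes, our leading term has the same form as in Agarwal et al. (2023) and H. Zhao et al. (2024). Our gain there is that no bonus oracle or bonus class is assumed. The bound of Q. Zhao et al. (2026) adapts to the variance and has a smaller power of $H$ in its remainder; we improve on neither feature.

Vakili (2024) asked for order-optimal regret in kernel MDPs. Corollary 4.8 addresses the case of finitely many actions and non-adaptive initial states. Hu and Simchi-Levi (2026) study minimax regret for Sobolev kernels, and we claim no priority for those.

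**Randomized exploration and design.** Our randomization acts on labels and actions, whereas LSVI-PHE perturbs targets. Separating data into levels to preserve independence is due to Auer (2002). Liu et al. (2023) use fresh on-policy data, split across steps, in optimistic policy optimization. The acceptance probability $\psi$ is a form of inverse gap weighting (Abe and Long, 1999).

Update (3) has the form of the reward-weighted update of Dayan and Hinton (1997). Its analysis extends to MDPs the argument of Cohen et al. (2019) for the multiplicative design algorithm of Silvey et al. (1978). Designs over policies also appear in Wagenmaker and Jamieson (2022).

**Estimation.** The weights (1) follow Donoho's (1994) duality between affine estimators and moduli of continuity. The nonconvex estimator is built from pairwise tests, as in Birgé (2006).

## 6 Conclusion

For convex value classes, the log-covering number in the regret can be replaced by the logarithm of the number of actions. The resulting leading term is optimal for linear MDPs. We do not claim that the $H^6$ remainder is tight, and we report no experiments. The optimal rate under adaptive initial states, and an efficient estimator for the nonconvex case, are left open.

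## References

- Abe and Long (1999). Associative reinforcement learning using linear probabilistic concepts. ICML.
- Agarwal, Jin and Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. arXiv:2212.06069.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- Birgé (2006). Model selection via testing. Ann. Inst. H. Poincaré.
- Chu, Li, Reyzin and Schapire (2011). Contextual bandits with linear payoff functions. AISTATS.
- Cohen, Cousins, Lee and Yang (2019). A near-optimal algorithm for approximating the John ellipsoid. COLT.
- Dayan and Hinton (1997). Using expectation-maximization for reinforcement learning. Neural Computation.
- Donoho (1994). Statistical estimation and optimal recovery. Ann. Statist.
- He, Zhao, Zhou and Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. arXiv:2212.06132.
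- Hu and Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- Ishfaq, Cui, Nguyen, Ayoub, Yang, Wang, Precup and Yang (2021). Randomized exploration for reinforcement learning with general value function approximation. arXiv:2106.07841.
- C. Jin, Yang, Wang and Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- T. Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Liu, Weisz, György, Jin and Szepesvári (2023). Optimistic natural policy gradient. NeurIPS.
- Russo and Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Silvey, Titterington and Torsney (1978). An algorithm for optimal designs on a finite design space. Commun. Statist.
- Vakili (2024). Open problem: Order optimal regret bounds for kernel-based reinforcement learning. arXiv:2406.15250.
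- Wagenmaker and Jamieson (2022). Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. arXiv:2207.02575.
- Zhang, Zhou and Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS.
- H. Zhao, He and Gu (2024). A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. arXiv:2311.15238.
- Q. Zhao, Di, He, H. Zhao, Ji and Gu (2026). Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.
- Zhou, Gu and Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. arXiv:2012.08507.

## A VI-RID with General Function Approximation

### A.1 Parameters

Put $\eta=\delta\xi/(4RH)$. The algorithm forms at most $N_0=5KHM^2J$ estimates. Under 2(a), let $\bar d\ge\max\{K,\dim_E(\mathcal F,\eta)\}$, with $\mathcal F$ rescaled. Set
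$$\ell=\ln\frac{16AN_0\bar d}{\delta\eta}\ \text{ under 2(a)},\qquad \ell=\ln\frac{8NN_0}\delta\ \text{ under 2(b)}.$$

A second superscript, as in $W^{m,k}$, denotes the value after the updates of episode $k$. The following hold everywhere by construction, and we use them without comment.

- $\underline Q^{m,k}_h\in[0,\frac{H-h+1}H]$ is nondecreasing in $m$ and in $k$.
- $\overline V^{m,k}$, $W^{m,k}$ and $b^{m,k}$ are nonnegative and nonincreasing in $k$. For $b$, this holds because samples grow while stored proxies stay fixed.
- $\xi\le b^m\le b^{m-1}\le1$ and $\xi\le W_h\le D_h\le R$.
- $0<U_{t,h}\le W_h$, and all proxies lie in $[\xi/R,1]$.

Call a family $E=(E_h)_{h\in[H]}$ of sets of states *negligible* if no $s_1^k$ lies in $E_1$ and $P_h(E_{h+1}|z)\le\eta$ for all $h,z$. Here $E_{H+1}=\emptyset$. A statement about step $h$ holds *off $E$* if it holds for all $s\notin E_h$ and all $a$.

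An estimate is *accurate* at $z$ if its error there is at most its radius. It is *admissible* if its target $V$ satisfies $\mathbb V_hV(z_i)\le v_i$ at every data point.

### A.2 Concentration

**Lemma A.1.** Consider a pooled estimate. Suppose there is a filtration $(\mathcal H_t)$ such that:

- $V$, the samples $Z_1,\dots,Z_{t-1}$, and the pairs $(z_i,v_i)$ of $Z_t$ are $\mathcal H_t$-measurable;
- given $\mathcal H_t$, the next states of $Z_t$ are independent with laws $P_h(\cdot|z_i)$.

Under 2(a), for each fixed $z$, the probability that the estimate is admissible and inaccurate at $z$ is at most $4e^{-\ell}$. Under 2(b), the probability that it is admissible and inaccurate somewhere is at most $2Ne^{-\ell}$.

*Proof.* Put $f^*=\mathcal T_hV$, $\zeta_i=y_i-f^*(z_i)\in[-1,1]$ and $\bar\omega_t=\omega_{Z_t,\beta}(z)+\xi$. It suffices to bound the error of $\hat{\mathcal T}V$ by $34\,\mathrm{HM}_t\bar\omega_t$ with half the stated failure probability. The claim for $\hat PV$ then follows by applying this to $V$ and to $0$.

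Let $x_i\in[-1,1]$ be $\mathcal H_t$-measurable for $i\in Z_t$. Since $e^x\le1+x+x^2$ on $[-1,1]$, successive conditioning gives $\mathbb E\exp\sum_i\big(x_i\zeta_i-x_i^2\mathbb V_hV(z_i)\big)\le1$. Hence
$$\Pr\Big(\text{admissible and }\sum_ix_i\zeta_i>\sum_iv_ix_i^2+\ell\Big)\le e^{-\ell}.\tag{6}$$

*Case (a).* Take $x_i=\pm\beta w_i/\bar\omega_t$. By (1), $|x_i|\le1$ and $\sum_iv_ix_i^2\le n\beta=\ell$. Also, $\hat f_t(z)-f^*(z)$ differs from $\sum_{i\in Z_t}w_i\zeta_i$ by at most $\bar\omega_t$. For an admissible estimate, outside the two events (6),
$$\Big|\sum_t\frac{\hat f_t(z)-f^*(z)}{\bar\omega_t}\Big|\le n+\frac{2\ell}\beta=3n.$$
Dividing by $\sum_t1/\bar\omega_t$ bounds the error by $3\,\mathrm{HM}_t\bar\omega_t$.

*Case (b).* Let $f^\circ\in\mathcal C$ be within $\xi$ of $f^*$. We have $\sum_iv_i(x_i^g)^2\le I(g)/16$. So (6) and a union bound give $\Gamma(f^\circ,f')\le\ell+K\xi/4\le2\ell$ for all $f'\in\mathcal C$.

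The minimizer $\hat f$ then also satisfies $\Gamma(\hat f,f^\circ)\le2\ell$. For $g=\hat f-f^\circ$, the identity $\Gamma(f^\circ,\hat f)+\Gamma(\hat f,f^\circ)=I(g)/8$ gives $I(g)\le32\ell$.

Fix any $z$. If $|g(z)|>\bar\omega_t$, let $\alpha=\bar\omega_t/|g(z)|$. Convexity and the definition of $\omega$ give $\alpha I_{Z_t}(g)\ge I_{Z_t}(\alpha g)>\beta$. Thus, for every $t$,
$$I_{Z_t}(g)\ge\beta\big(|g(z)|/\bar\omega_t-1\big).$$
Summing over $t$ gives $|g(z)|\le33\,\mathrm{HM}_t\bar\omega_t$. Adding $\xi\le\mathrm{HM}_t\bar\omega_t$ completes the proof. ∎

### A.3 Optimism

The next lemma is deterministic.

**Lemma A.2.** Let $E$ be negligible. Each statement below holds off $E$, provided the estimates on which its functions depend are accurate off $E$:
$$0\le\mathcal T_h\underline V^m_{h+1}-\underline Q_h^m\le b_h^m,\qquad \underline V_h^m\le V_h^*+\xi,\tag{7}$$
$$\overline V_h^m\ge\mathcal T_h\overline V_{h+1}^m+\lambda_mb_h^m,\qquad \overline V_h^m\ge V_h^*+7\xi,\tag{8}$$
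$$W_h^m=\overline V_h^m-\underline V_h^m,\qquad P_hW_{h+1}^m+(\lambda_m-1)b_h^m\le D_h^m.\tag{9}$$

*Proof.* We first show that the left statements of (7) and (8) imply the rest. Backward induction gives $\underline V_h^m\le V_h^*+(H-h)\eta\le V_h^*+\xi$. Applied at an optimal action, it also gives $\overline V_h^m\ge V_h^*-\eta+8\xi$. So the maximum with $\xi$ in $W^m$ is inactive off $E$.

On $E$ we have $W^m\le\overline V^m-\underline V^m+2$. Since $2\eta\le b_h^m$, off $E$,
$$P_hW^m_{h+1}+(\lambda_m-1)b_h^m\le\mathcal T_h\overline V^m_{h+1}+\lambda_mb_h^m-\mathcal T_h\underline V^m_{h+1}\le\overline V_h^m-\underline Q_h^m=D_h^m.$$

We prove the two left statements by induction on $m$ and, within a level, on $k$. They hold at initialization.

*Lower estimate.* Each of the two estimates in $F_h^j$ has radius at most $c_h^j/4$. Hence
$$\mathcal T_h\underline V^m_{h+1}-c_h^j\le F_h^j-c_h^j/2\le\mathcal T_h\underline V^m_{h+1}.$$
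The other two candidates in (5) are nonnegative. They are at most $\mathcal T_h\underline V^m_{h+1}$ by induction and the monotonicity of $\underline V$. The cap in (5) is at least $\mathcal T_h\underline V^m_{h+1}$. Since $b^m=\min\{1,c^1,\dots,c^m\}$, this proves (7).

*Upper estimate.* Drop the superscript $m-1$ and put $\lambda=\lambda_{m-1}-1\ge9$. By (9) at level $m-1$,
$$\min\{u_{t,h},b_h\}+P_hU_{t,h+1}\le b_h+P_hW_{h+1}\le D_h.$$
Accuracy of the evaluation estimate in (2) therefore gives
$$X_{t,h}\ge\psi_h\big(\min\{u_{t,h},b_h\}+P_hU_{t,h+1}\big).\tag{10}$$
The update (3) telescopes. For every action $a$,
$$\prod_{t=1}^J\frac{X_{t,h}(s,a)}{U_{t,h}(s)}=A\,\pi_{J+1,h}(a|s)\le A.$$
So $G_h=\mathrm{GM}_tU_{t,h}$ satisfies $e^{1/H}G_h(s)\ge\mathrm{GM}_tX_{t,h}(s,a)$. Moreover,
$$\mathrm{GM}_t\min\{u_{t,h},b_h\}\ge\mathrm{HM}_t\min\{u_{t,h},b_h\}\ge\big(1/c_h^m+1/b_h\big)^{-1}\ge b_h^m/2.$$
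The geometric mean is concave and homogeneous, hence superadditive. With (10) and Jensen's inequality, this gives
$$e^{1/H}G_h\ge\psi_h\big(b_h^m/2+P_hG_{h+1}\big).$$

Consequently $Y_h=2\lambda_0e^{(H-h+1)/H}G_h$ satisfies $Y_h\ge\psi_h(\lambda b_h^m+P_hY_{h+1})$. The function $W_h=\psi_hD_h$ satisfies the same inequality by (9). So does their minimum $W'$. Since $W'\le W$,
$$\lambda b_h^m+P_hW'_{h+1}\le W_h'(1+\Delta_h/W_h)\le W_h'+\Delta_h.$$
By (9) and (7) at level $m-1$, we also have
$$W_h-P_hW_{h+1}\ge\lambda b_h-\Delta_h,\qquad \underline V_h-\mathcal T_h\underline V_{h+1}\ge\Delta_h-b_h.$$
Hence the new candidate $V^\circ=\underline V+\frac78W'+\frac18W$ in (4) satisfies
$$V_h^\circ-\mathcal T_hV_{h+1}^\circ\ge\tfrac78\lambda b_h^m+\big(\tfrac\lambda8-1\big)b_h\ge(\lambda-1)b_h^m=\lambda_mb_h^m.$$
The previous value of $\overline V^m$ satisfies this inequality too, because $b^m$ is nonincreasing in $k$. The inequality is preserved by pointwise minima, which proves (8). ∎

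We record two consequences. Suppose $|Y|\le1$ everywhere and $|Y|\le W_{h+1}$ off some negligible family. Then, at any point where the inequality in (9) holds,
$$\mathbb V_hY\le P_h|Y|\le P_hW_{h+1}+\eta\le D_h.\tag{11}$$
Also, wherever both moment estimates are accurate, the plug-in variance errs by at most $3u^{\rm mom}_{t,h}$. At such points,
$$\mathbb V_h\underline V_{h+1}\le\hat\sigma_{t,h}^2\le\mathbb V_h\underline V_{h+1}+6\min\{1,u^{\rm mom}_{t,h}\}.\tag{12}$$

### A.4 The Good Event

**Lemma A.3.** With probability at least $1-\delta/2$, there is a negligible family off which all estimates of all episodes are accurate.

*Proof.* **Step 1: reorder the run.** Condition on the labels. Attach independent random seeds to the proposal, acceptance and transition at each step of each episode. The initial states are fixed, so the run is a deterministic function of the seeds. We may reveal the seeds in any order that respects the dependencies. For $m=1,\dots,M$, use the following order.

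1. For $t=1,\dots,J$, reveal the episodes of level $m$ and round $t$ in these groups:
   - the moment episodes;
   - the reference episodes;
   - the reserve episodes, each only up to the action at its own step;
   - the evaluation episodes of step $H$, then those of step $H-1$, and so on.
2. For $h=H,\dots,1$, reveal the rest of all reserve episodes that have step $h$ and address $m$.

Form each estimate, for all $k$, as soon as its last group has been revealed. The dependencies are as follows, simultaneously for all $k$.

- A policy of round $(m,t)$ depends only on the brackets of level $m-1$ and on rounds $t'<t$ of level $m$.
- Moment and reference targets depend only on those brackets. So do the proxies, except that $v^{\rm ref}$ also uses the round's moment samples.
- The evaluation target $U_{t,h+1}$ additionally uses the round's reference and reserve widths, and its evaluation samples at steps above $h$. Reserve widths do not use the unrevealed next states.
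- Next states of reserve episodes with step $h$ and address $m$ first enter in $\underline Q_h^m$. The target $\underline V^m_{h+1}-\underline V^{j-1}_{h+1}$ is determined before that.

So the order is valid, and every target is determined before the next states on which it is regressed. Within a group, we may reveal all trajectories up to their step-$h$ actions before revealing any step-$h$ next state. Thus Lemma A.1 applies to every estimate.

**Step 2: the error sets are negligible.** The *error set* of an admissible estimate consists of the states at which it is inaccurate for some action. For an inadmissible estimate, define the error set to be empty. Let $E_h$ be the union of the error sets at step $h$. Under 2(b), all of them are empty with probability at least $1-\delta/4$.

Under 2(a), take a maximal sequence $z_1,\dots,z_n$ in which each point is $\eta$-independent of its predecessors. Then $n\le\bar d$. Define the nonrandom measures $\nu_{h+1}=\sum_iP_h(\cdot|z_i)$, and let $\nu_1$ put unit mass on each $s_1^k$.

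For any set $E'$ we have $P_h(E'|\cdot)=\mathcal T_h\mathbf 1_{E'}-\mathcal T_h0\in\mathcal F-\mathcal F$. By maximality, $\nu_{h+1}(E')\le\eta$ implies $\sup_zP_h(E'|z)\le\eta$. Lemma A.1 and Fubini's theorem give
$$\mathbb E\sum_h\nu_h(E_h)\le4AN_0\bar d\,e^{-\ell}=\delta\eta/4.$$
By Markov's inequality, $E$ is negligible with probability at least $1-\delta/4$.

Let $E^{(i)}\subseteq E$ collect the error sets of the estimates formed before episode $i$ begins to be revealed. The event that $E^{(i)}$ is negligible and $s_h^i\in E_h^{(i)}$ has probability at most $\eta$. Since $KH\eta\le\delta/4$, the following holds with probability at least $1-\delta/2$: the family $E$ is negligible, and $s_h^i\notin E_h^{(i)}$ for all $i,h$.

**Step 3: on this event every estimate is admissible.** We use induction along the order of Step 1. All earlier estimates are admissible, so they are accurate outside their error sets, and Lemma A.2 applies to them.

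Consider an estimate of episode $k$ and one of its data points $z_h^i$, collected at level $j$ in episode $i<k$. Since $s_h^i\notin E_h^{(i)}$, inequality (9) holds at $z_h^i$ for level $j-1$ and episode $i$. For a reference episode, so does (12). Write $W=W^{j-1,i}$ and $D=D^{j-1,i}$.

- *Moment.* The target lies in $[0,1]$, so its variance is at most $1$.
- *Evaluation.* We have $U_{t,h+1}\le W_{h+1}^{j-1,k}\le W_{h+1}$. So the variance of $U_{t,h+1}/R$ is at most $P_hW_{h+1}/R\le D_h/R$.
- *Reserve.* Off $E$, $\underline V^{m,k}_{h+1}\le V^*_{h+1}+\xi\le\overline V_{h+1}^{j-1,i}$. So the target lies in $[0,W_{h+1}]$ off $E$, and (11) bounds its variance by $D_h$.
- *Reference.* In the same way, $Y=\underline V_{h+1}^{j-1,k}-\underline V_{h+1}^{j-1,i}$ has variance at most $D_h$. By (12), the target has variance at most $2\mathbb V_h\underline V_{h+1}^{j-1,i}+2\mathbb V_hY\le2\hat\sigma^2_{t,h}+2D_h$.

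All variances are also at most 1, so each is at most its stored proxy. ∎

### A.5 Regret Bound

Work on the event of Lemma A.3. Fix $(m,t)$ and drop the superscript $m-1$. Let $\mathbb E^k$ be the expectation over a fresh trajectory from $s_1^k$ under the episode-$k$ policy of this round. Let $\chi_h$ indicate that the proposals at steps $1,\dots,h$ were all accepted, with $\chi_0=1$. Each state of this trajectory lies in $E$ with probability at most $\eta$.

**Lemma A.4 (One episode).** Evaluate step-1 functions at $s_1^k$. The policy $\pi$ of the round satisfies
$$\mathbb E^k[\chi_hD_h]\le2W_1,\tag{13}$$
$$V_1^*-V_1^\pi\le\big(3+\ln(R/\xi)\big)W_1,\tag{14}$$
$$U_{t,1}\le\sum_h\mathbb E^k\Big[\chi_h\big(\min\{1,u_{t,h}\}+2R\min\{1,u_{t,h}^{\rm ev}\}\big)\Big]+\xi.\tag{15}$$

*Proof.* Since $\psi D=W$, we have $\mathbb E^k[\chi_hD_h]=\mathbb E^k[\chi_{h-1}W_h]$. By (9), $\mathbb E^k[\chi_hW_{h+1}]\le\mathbb E^k[\chi_hD_h]+R\eta$. Iterating and using $HR\eta\le\xi\le W_1$ gives (13).

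For (14), let $\Phi(x)=x\ln(eR/x)$. It is concave and increasing on $[0,R]$, with values in $[0,R]$. Off $E$, Jensen's inequality and (9) give
$$\psi_hP_h\Phi(W_{h+1})\le\psi_h\Phi(D_h)=\Phi(W_h)-W_h\ln\frac{D_h}{W_h}\le\Phi(W_h)-\psi_h\Delta_h,$$
where the last step uses $\ln x\ge1-1/x$. Greedy actions have $\Delta_h=0$, so telescoping yields
$$\sum_h\mathbb E^k\Delta_h=\sum_h\mathbb E^k[\chi_h\Delta_h]\le\Phi(W_1)+H(R+1)\eta.$$
By (7),
$$\underline V_1-V_1^\pi=\sum_h\mathbb E^k\big[\underline V_h-\mathcal T_h\underline V_{h+1}\big]\le\sum_h\mathbb E^k\Delta_h+H\eta.$$
Together with $V_1^*-\underline V_1\le W_1$ and $H(R+2)\eta\le\xi\le W_1$, this proves (14).

For (15), accuracy and $D_h\le R$ give, off $E$,
$$X_{t,h}\le\psi_h\big(\min\{1,u_{t,h}\}+2R\min\{1,u^{\rm ev}_{t,h}\}+P_hU_{t,h+1}\big).$$
Unroll this inequality. States in $E$ contribute at most $HR\eta\le\xi$. ∎

Theorem 4.4 is trivial for $\varepsilon>1$. For $\varepsilon<1/T$ it follows from the case $\varepsilon=1/T$. We may therefore assume that the rescaled accuracy $\epsilon=\varepsilon/H$ lies in $[\xi,1/H]$. For episode-dependent functions $f^k$, write
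$$\langle f\rangle_h=\sum_{k=1}^K\mathbb E^k\big[\chi_h\min\{1,f_h^k(z_h)\}\big].$$

**Lemma A.5 (Sum of widths).** With probability at least $1-\delta/4$, the following holds for every sample. If its label has probability $q$, and it has parameter $\beta$, width $u$ and proxy $v$, then
$$\langle u\rangle_h\lesssim\sqrt{d_E\beta\langle v\rangle_h/q}+d_E(1+\beta)/q+K\epsilon.$$

*Proof.* Use the chronological filtration. The width, proxy and policy are determined before the label of episode $k$ is drawn. Let $Z$ be the final sample, and let $u^i$ be the width just before $z_i$ was added. Lemma C.3 and a union bound give
$$q\langle u\rangle_h\lesssim1+\sum_{i\in Z}\min\{1,u^i(z_i)\},\qquad \sum_{i\in Z}v_i\lesssim1+q\langle v\rangle_h,\qquad |Z|\lesssim1+qK.$$
Now apply Lemma C.2 and use $\xi\le\epsilon$. ∎

**Proof of Theorem 4.4.** Let $\Sigma_m=\sum_kW_1^{m,k}(s_1^k)$. Fix $(m,t)$, and put $\Sigma=\Sigma_{m-1}$ and $\kappa=d_E\ell/p_m$. We apply Lemma A.5 to each role.

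*Moment* ($q=p_m/(4J)$, $\beta=\ell$). Here
$$\langle u^{\rm mom}\rangle_h\lesssim\sqrt{\kappa JK}+\kappa J+K\epsilon\lesssim K/H+\kappa JH.$$

*Reference* ($q=p_m/(4J)$, $\beta=\ell/J$). By (7) and (8), $|V^*-\underline V|\le W$ off $E$. So (11) and (12) give, off $E$,
$$v^{\rm ref}\le4\mathbb V_hV^*_{h+1}+6D_h+12\min\{1,u^{\rm mom}\}.$$
By Lemma C.4 and (13), $\sum_h\langle v^{\rm ref}\rangle_h\lesssim K+H\Sigma+\kappa JH^2$. The Cauchy–Schwarz inequality over $h$ then gives
$$\sum_h\langle u^{\rm ref}\rangle_h\lesssim\sqrt{\kappa HK}+H\sqrt{\kappa\Sigma}+\kappa JH^2+KH\epsilon.$$

*Reserve* ($q\ge p_m/(4JHM)$, $\beta=\ell/J$). By (13), $\langle v^{\rm res}\rangle_h\le2\Sigma$. Hence
$$\sum_{h,m'}\langle u^{{\rm res},m'}\rangle_h\lesssim H\sqrt{\kappa H\Sigma}+\kappa JH^2+KH\epsilon.$$

*Evaluation* ($q=p_m/(4JH)$, $\beta=\ell$). By (13), $\langle v^{\rm ev}\rangle_h\le2\Sigma/R$. Since $R\lesssim H$,
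$$R\sum_h\langle u^{\rm ev}\rangle_h\lesssim H^2\sqrt{\kappa J\Sigma}+\kappa JH^3+KH^2\epsilon.$$

Substituting these bounds into (15) gives, for every $t$,
$$\sum_kU_{t,1}^k(s_1^k)\lesssim\sqrt{\kappa HK}+H^2\sqrt{\kappa J\Sigma}+\kappa JH^3+KH^2\epsilon.$$
By (4), (9), $\underline V^m\ge\underline V^{m-1}$ and the AM–GM inequality, at every initial state
$$W_1^m\le\frac18W_1^{m-1}+\frac{2e\lambda_0}J\sum_tU_{t,1}.$$
Sum this over $k$. The term $\tilde O(H^2\sqrt{\kappa J\Sigma})$ is at most $\Sigma/8+\tilde O(\kappa JH^4)$, so
$$\Sigma_m\le\tfrac14\Sigma_{m-1}+\tilde O\big(\sqrt{\kappa HK}+\kappa JH^4+KH^2\epsilon\big).$$
Put $p_0=p_1/2\le1/K$, so that $p_0\Sigma_0\le R$. Multiplying by $p_m=2p_{m-1}\le1$ gives
$$p_m\Sigma_m\le\tfrac12p_{m-1}\Sigma_{m-1}+\tilde O(\mathcal R),\qquad \mathcal R=\sqrt{d_E\ell HK}+d_E\ell JH^4+KH^2\epsilon.$$
Hence $p_m\Sigma_m\lesssim\mathcal R$ for all $m$.

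Let $m_k$ be the level of episode $k$. By (14) and Lemma C.3, except with probability $\delta/4$ the rescaled regret is
$$\lesssim\sum_kW_1^{m_k-1,k}(s_1^k)\lesssim R+\sum_mp_m\Sigma_{m-1}\lesssim\mathcal R.$$
Multiply by $H$, and substitute $J=\lceil H\ln A\rceil$ and $\epsilon=\varepsilon/H$. The failure probabilities sum to $\delta$. ∎

## B VI-RID with Linear Function Approximation

### B.1 Upper Bounds

**Proof of Theorem 4.5.** The class $\mathcal F=\{\phi^\top\theta:\|\theta\|\le2H\sqrt d\}$ is convex and bounded, and it satisfies Assumption 1. Its eluder dimension at scale $\varepsilon$ is $O(d\log(2+dH/\varepsilon))$ (Russo and Van Roy, 2013). A volume argument gives $N\le(1+4HT\sqrt d)^d$. The reduction in Section 4.1 therefore yields $\log A=\tilde O(L)$. Apply Theorem 4.4 under 2(a) with $\varepsilon=1/T$. ∎

**Proof of Corollary 4.8.** Let $\phi$ be the feature map. Given $n$, put $j=\lfloor3\gamma_n\rfloor+1$. Suppose $j\le n$, and let $r=\lfloor n/j\rfloor$. We claim that $\dim_E(\mathcal F,2B/\sqrt r)<j$.

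Otherwise there is an $\varepsilon'$-independent sequence $z_1,\dots,z_j$ with $\varepsilon'\ge2B/\sqrt r$. Let $\Lambda_i=I+r\sum_{l<i}\phi(z_l)\phi(z_l)^\top$. The witness $\theta$ for $z_i$ has $\|\theta\|_{\Lambda_i}^2\le4B^2+r\varepsilon'^2\le2r\varepsilon'^2$ and $\langle\theta,\phi(z_i)\rangle>\varepsilon'$. So $r\|\phi(z_i)\|^2_{\Lambda_i^{-1}}>1/2$. Repeating each point $r$ times gives $\gamma_n\ge j\ln(3/2)>\gamma_n$, a contradiction.

Since $\gamma_n=O(n^c)$, the claim allows a polynomial $\bar d$. Now take $n=K$. If $j>K$, the stated bound is trivial. Otherwise apply Theorem 4.4 with $\varepsilon=2B/\sqrt r$ and $d_E\le j\le\sqrt{jK}$. ∎

### B.2 Lower Bound

**Proof of Theorem 4.6.** We use a direct sum of low-dimensional instances of the type introduced by Zhou et al. (2021). Put
$$q=\min\{\lfloor\log_2|\mathcal A|\rfloor,d-3\},\quad n=\Big\lfloor\frac{d-1}{q+2}\Big\rfloor\ge\frac d{8q},\quad K'=\Big\lceil\frac Kn\Big\rceil,\quad \tau=\frac1{32\sqrt{HK'}}.$$
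The assumption $K\ge d^2H$ gives $q\tau\le1/(4H)$.

*The instances.* The states are $x_1,\dots,x_n$, with reward 0, and an absorbing state $x_+$, with reward 1. The actions are $a\in\{\pm1\}^q$, and any further actions are duplicates. Given signs $\theta_{c,h}\in\{\pm1\}^q$, state $x_c$ moves to $x_+$ at step $h$ with probability
$$\frac1{2H}+\tau\langle a,\theta_{c,h}\rangle\in\Big[\frac1{4H},\frac3{4H}\Big],$$
and otherwise stays. The initial states cycle through $x_1,\dots,x_n$.

Give $x_+$ its own coordinate. Let $\phi(x_c,a)=(1,a/\sqrt q)/\sqrt2$ in the $c$-th block of $q+1$ coordinates. Rewards and transitions are linear in $\phi$. For $V$ with values in $[0,1]$, each block of the coefficient vector of $P_hV$ has squared norm at most $2(1+q^2\tau^2)\le3$. The total is at most $3n+1\le d$, so the normalization holds.

*The cost of a mistake.* Under any policy, the agent stays at its initial state for the whole episode with probability at least $1/4$. Hence $V^*_{h+1}(x_+)-V^*_{h+1}(x_c)\ge H/8$ for $h\le H/2$. At such a step, each coordinate of $a$ that disagrees with $\theta_{c,h}$ adds at least $\tau H/4$ to $V_h^*(x_c)-Q_h^*(x_c,a)$. The expected regret is the expected sum of these gaps.

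*Mistakes are frequent.* Flip one coordinate $i$ of one vector $\theta_{c,h}$. This affects at most $K'$ transitions, each with KL divergence at most $32H\tau^2$. By Pinsker's inequality, the laws of the two runs are within total variation $1/8$.

Consider an episode that starts at $x_c$, and the event of being at $x_c$ at step $h$ and playing the wrong sign in coordinate $i$. Its probabilities under the two instances sum to at least $1/4-1/8$. Averaging over uniform $\theta$, the expected regret is at least
$$K\Big\lfloor\frac H2\Big\rfloor q\cdot\frac{\tau H}4\cdot\frac1{16}=\Omega\big(q\sqrt{nH^3K}\big)=\Omega\big(\sqrt{dLH^3K}\big).\qquad∎$$

## C Auxiliary Lemmas

**Lemma C.1.** If $\mathcal F$ is convex and bounded, weights satisfying (1) exist.

*Proof.* Here $\mathcal G=\mathcal F-\mathcal F$ is convex and symmetric. The set $\mathcal B=\{y:\sum_iy_i^2/(v_i+|y_i|)\le\beta\}$ is a convex symmetric neighborhood of 0. Define
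$$\varphi(x)=\sup\{g(z):g\in\mathcal G,\ y\in\mathcal B,\ (g(z_i))_i-y=x\}.$$
This function is concave and finite near 0, and $\varphi(0)=\omega$. Let $w$ be a supergradient at 0. Then
$$g(z)\le\omega+\sum_iw_i\big(g(z_i)-y_i\big)\quad\text{for all }g\in\mathcal G,\ y\in\mathcal B.$$
Taking $y=0$ and $\pm g$ gives the first condition. Taking $g=0$ gives $\langle w,y\rangle\le\omega$ on $\mathcal B$.

The other two conditions are trivial if $w=0$. Otherwise, $\mathcal B$ contains the vector with entries $v_iw_i(\beta/\sum_lv_lw_l^2)^{1/2}$ and the vectors $\pm\beta e_i$. These give the second and third conditions. ∎

The next proof adapts the counting argument of Russo and Van Roy (2013).

**Lemma C.2.** Let $(z_i,v_i)_{i\le n}$ have $v_i\in[\xi/R,1]$. Let $\omega_i=\omega_{Z,\beta}(z_i)$, where $Z$ consists of the first $i-1$ points. If $\epsilon\in[\xi,1]$ and $d_E\ge\max\{1,\dim_E(\mathcal F,\epsilon)\}$, then
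$$\sum_i\min\{1,\omega_i\}\lesssim\sqrt{d_E\beta\textstyle\sum_iv_i}+d_E(1+\beta)+n\epsilon.$$

*Proof.* Indices with $\min\{1,\omega_i\}\le2\epsilon$ contribute at most $2n\epsilon$. For each other index, choose $g_i\in\mathcal F-\mathcal F$ and $\alpha_i\in(0,1]$ such that $\alpha_ig_i$ is feasible in the definition of $\omega_i$ and
$$\alpha_ig_i(z_i)=\tfrac12\min\{1,\omega_i\}.$$
Under 2(a), take $\alpha_i=1$. In either case $g_i(z_i)\in(\epsilon,2]$.

Group the indices dyadically so that, within a group,
$$g_i(z_i)\in(a,2a],\qquad \alpha_ig_i(z_i)\in(x,2x],\qquad v_i\in(v/2,v],$$
with $a\ge\epsilon$ and $\epsilon\le x\le1$. There are $O(\log^3(R/\xi))$ groups. Fix one, of size $n'$.

Process its points in order. Append each to the first list of which it is $a$-independent, opening a new list if necessary. Every list has at most $d_E$ points.

Suppose $z_i$ skips a list. Then $\sum_lg_i(z_l)^2>a^2$ on that list. Since $\alpha_i>x/(2a)$, the vector $y=(\alpha_ig_i(z_l))_l$ has $\|y\|>x/2$. The list therefore contributes at least
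$$\frac{\|y\|^2}{v+\|y\|}\ge\frac{x^2}{4v+2x}$$
to $I_Z(\alpha_ig_i)$, which is at most $\beta$. This bounds the number of skipped lists, and gives
$$n'\le d_E\big(1+2\beta/x+4\beta v/x^2\big).$$
Considering the largest of the three terms,
$$xn'\le3d_E+6d_E\beta+\sqrt{12d_E\beta vn'}.$$
The group contributes at most $4xn'$ to the sum, and $vn'\le2\sum_iv_i$. Summing over groups proves the lemma. ∎

**Lemma C.3.** Let $Y_1,\dots,Y_K\in[0,1]$ be adapted, with conditional means $\mu_k$. Each of
$$\sum_kY_k\le2\sum_k\mu_k+\ln\frac1{\delta'},\qquad \sum_k\mu_k\le2\sum_kY_k+2\ln\frac1{\delta'}$$
holds with probability at least $1-\delta'$.

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum_k(Y_k-2\mu_k)$ and $\exp\sum_k(\mu_k/2-Y_k)$ have expectation at most 1. Apply Markov's inequality. ∎

**Lemma C.4.** Under any policy, $\sum_h\mathbb E\,\mathbb V_hV^*_{h+1}(z_h)\le2$.

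*Proof.* We have $1\ge V_h^*(s_h)\ge P_hV^*_{h+1}(z_h)\ge0$. Shifting the index in the second moments gives
$$\sum_h\mathbb E\,\mathbb V_hV_{h+1}^*\le\sum_h\mathbb E\big[(V_h^*)^2-(P_hV^*_{h+1})^2\big]\le2\sum_h\mathbb E\big[V_h^*-P_hV_{h+1}^*\big]=2V_1^*(s_1)\le2.\qquad∎$$
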